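# A Short Proof of the Accessory Problem Condition for Bolza Problems with $C^2$-Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zeidan proved that, for the generalized problem of Bolza with a $C^2$-Hamiltonian, the accessory problem has minimum value zero along a locally minimizing normal extremal whose linearization is controllable. We give a short, self-contained proof, using one Taylor expansion of the Hamiltonian action and one contraction. Her integrability and continuity hypotheses on the Hamiltonian are kept, while the Lagrangian need only be lower semicontinuous in the velocity, rather than also convex. The same expansion gives her Riccati sufficiency criterion and the corresponding results for optimal control.

*Mathematics Subject Classification.* 49K05, 49K15

*Key Words and Phrases:* Generalized Bolza problem, Hamiltonian action, accessory problem, tangent space theorem, Riccati equation, optimal control.

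## 1 Introduction

The subject of this paper is the generalized problem of Bolza

$$\text{(P)}\qquad \text{minimize } J(x)=\ell(x(0),x(1))+\int_0^1L(t,x(t),\dot x(t))\,dt$$

over the *admissible* arcs, that is, the functions $x\in W^{1,1}([0,1];\mathbb R^n)$ with

$$\phi(x(0),x(1))=0. \tag{1.1}$$

Here $\ell$ is real-valued, $\phi$ takes values in $\mathbb R^r$, and $L$ is Lebesgue$\times$Borel measurable with values in $\mathbb R\cup\{+\infty\}$. The associated Hamiltonian is

$$H(t,x,p):=\sup\{\langle p,v\rangle-L(t,x,v):v\in\mathbb R^n\}. \tag{1.2}$$

Since $L$ may encode constraints, it can be very irregular even when $H$ is smooth, and one looks for conditions that involve $H$ alone. Rockafellar [9] obtained existence theorems of this kind, Clarke [6] first-order necessary conditions, and Zeidan [10] sufficient conditions. For control problems with fixed initial and free final state, Caroff and Frankowska [4] derived a second-order necessary condition under a strengthened Legendre-Clebsch hypothesis. Zeidan [12, Theorem 3.1] then showed that the accessory problem gives a necessary condition for (P), with general endpoint constraints and without that hypothesis. This is the main theorem of [12], on which its other necessary conditions rest. Later second-order results such as [1] and [3] assume smoothness of the underlying control system and do not contain it.

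The proof in [12], the only one we know, has five stages.

1. Optimality is transferred to an auxiliary control problem with dynamics $\dot x=H_p(t,x,p)$ and control $p$.
2. The weak maximum principle is applied to that problem, and its multiplier is identified.
3. Theorems on the dependence of differential equations on parameters produce a $C^1$ family of trajectories.
4. The implicit function theorem corrects the endpoints of this family.
5. The cost is differentiated twice along the family. This is delicate, because the family and the auxiliary data are only $C^1$.

The aim of this paper is to give a simpler proof. We keep Zeidan's idea of varying along $\dot x=H_p$, where the cost equals the action

$$K(x,p):=\ell(x(0),x(1))+\int_0^1\{\langle p,\dot x\rangle-H(t,x,p)\}\,dt. \tag{1.3}$$

However, we expand $K$ in $W^{1,1}\times L^\infty$ *before* imposing the dynamics. The term $\langle p,\dot x\rangle$ is then bilinear, so two derivatives of $H$ suffice, and at an extremal the expansion has no linear part. The variations therefore need only have a prescribed limiting direction. They need not even be continuous in their parameter, and one contraction produces them, with the dynamics and the endpoints treated together. The maximum principle and the nonlinear theory of differential equations are not used, and nothing is differentiated along a family.

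The tools are classical. Proposition 3.2 is a case of Lyusternik's tangent space theorem [8] (see also [7]), and pairing that theorem with the expansion of a Lagrange function is a standard route to second-order conditions. Lemma 2.1 is a finite-dimensional case of a principle of Asplund and Rockafellar [2]. Both are proved in full below. Our contribution is the way they are applied to (1.3).

Section 2 contains two elementary lemmas. The main theorem is proved in Section 3, and the conjoined basis and Riccati conditions are then deduced from it. Sections 4 and 5, which are not needed for the main theorem, apply the same expansion to sufficiency and to optimal control. The coercivity criteria of [12, Theorem 4.2] are not revisited.

## 2 Preliminary Results

We write $ex:=(x(0),x(1))$ and $\|x\|_{1,s}:=|x(0)|+\|\dot x\|_s$. We work in the Banach spaces

$$X:=W^{1,1}\times L^\infty,\qquad Y:=L^1\times\mathbb R^r,$$

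where the functions are $\mathbb R^n$-valued. For $\zeta=(\xi,\pi)\in X$ we put $\|\zeta\|:=\|\xi\|_{1,1}+\|\pi\|_\infty$, so that $\|\zeta\|_\infty\le\|\zeta\|$ and $|e\xi|\le2\|\zeta\|$.

**Definition 2.1.** For $s\in\{1,\infty\}$, an admissible arc $\bar x$ is a *$W^{1,s}$-weak local minimum* if $J(x)\ge J(\bar x)$ for all admissible $x$ with $\|x-\bar x\|_{1,s}$ sufficiently small.

The first lemma identifies the velocities at which the cost equals the action.

**Lemma 2.1.** *Let $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. Suppose that $h(q):=\sup_v\{\langle q,v\rangle-F(v)\}$ is finite near $p$ and differentiable at $p$. Then the supremum defining $h(p)$ is attained at $v=\nabla h(p)$.*

*Proof.* Let $(v_k)$ be a maximizing sequence for $h(p)$. For $q\in\mathbb R^n$ and small $s>0$ we have $h(p+sq)\ge\langle p,v_k\rangle-F(v_k)+s\langle q,v_k\rangle$, so

$$\limsup_k\,\langle q,v_k\rangle\le\frac{h(p+sq)-h(p)}{s}.$$

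Letting $s\downarrow0$, and doing the same with $-q$, gives $v_k\to\nabla h(p)$. The claim follows by lower semicontinuity. ∎

Now let $A(\cdot)$ and $R(\cdot)$ be integrable $n\times n$ matrix functions, and consider

$$\dot\eta=A\eta+Rv\quad\text{a.e.},\qquad \eta\in W^{1,1},\ v\in L^\infty. \tag{2.1}$$

**Definition 2.2.** Let $M$ be an $r\times 2n$ matrix. System (2.1) is *$M$-controllable* on $[a,b]$ if every vector of $\mathbb R^r$ equals $M(\eta(a),\eta(b))$ for some solution $(\eta,v)$ on $[a,b]$.

**Lemma 2.2.** *If (2.1) is $M$-controllable on $[0,1]$, then the operator*

$$D:X\to Y,\qquad D(\eta,v):=(\dot\eta-A\eta-Rv,\ Me\eta), \tag{2.2}$$

*has a bounded linear right inverse $S$.*

*Proof.* Applying controllability to a basis of $\mathbb R^r$ gives a linear map $C:\mathbb R^r\to X$ with $DC\beta=(0,\beta)$. For $f\in L^1$, let $\eta_f$ solve $\dot\eta=A\eta+f$, $\eta(0)=0$. The map $f\mapsto\eta_f$ is bounded from $L^1$ to $W^{1,1}$ by Gronwall's inequality. Take $S(f,\beta):=(\eta_f,0)+C(\beta-Me\eta_f)$. ∎

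## 3 Necessary Conditions for (P)

Fix $\bar z=(\bar x,\bar p)\in W^{1,1}\times W^{1,1}$ with $\bar x$ admissible. A bar over $H$ or its derivatives means evaluation at $(t,\bar z(t))$, and derivatives of $H$ are taken in $z=(x,p)$. For some $\varepsilon>0$ we use the following hypotheses.

**($\mathcal L$)** $L(t,x,\cdot)$ is lower semicontinuous whenever $|x-\bar x(t)|<\varepsilon$.

**(H$_2$)** The functions $\ell$ and $\phi$ are $C^2$ near $e\bar x$. Each $H(t,\cdot)$ is $C^2$ on the ball of radius $\varepsilon$ about $\bar z(t)$, with derivatives measurable in $t$. The functions $\bar H$, $\nabla\bar H$, $\nabla^2\bar H$ are integrable, and

$$\omega(\delta):=\sup_{\|\zeta\|_\infty\le\delta}\big\|\nabla^2H(\cdot,\bar z+\zeta)-\nabla^2\bar H\big\|_1\to0\quad\text{as }\delta\downarrow0.$$

**(H$_\infty$)** $\|H_p(\cdot,\bar z+\zeta)-\bar H_p\|_\infty\to0$ as $\|\zeta\|_\infty\to0$.

**Definition 3.1.** The arc $\bar z$ is a *normal extremal* if there is $\bar\gamma\in\mathbb R^r$ such that, with $\Lambda:=\ell+\langle\bar\gamma,\phi\rangle$,

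$$\dot{\bar x}=\bar H_p,\qquad -\dot{\bar p}=\bar H_x\quad\text{a.e.},\qquad(\bar p(0),-\bar p(1))=\nabla\Lambda(e\bar x). \tag{3.1}$$

From now on we set

$$A:=\bar H_{px},\quad R:=\bar H_{pp},\quad P:=\bar H_{xx},\quad M:=\nabla\phi(e\bar x),\quad\Gamma:=\nabla^2\Lambda(e\bar x),$$

where $H_{px}$ is the Jacobian of $H_p$ with respect to $x$.

**Definition 3.2.** The *accessory problem* (AP) is to minimize

$$J_2(\eta,v):=\tfrac12\langle\Gamma e\eta,e\eta\rangle+\tfrac12\int_0^1\{\langle Rv,v\rangle-\langle P\eta,\eta\rangle\}\,dt$$

over the solutions of (2.1) with $Me\eta=0$, that is, over $\ker D$.

**Theorem 3.1.** *Let $\bar z$ be a normal extremal satisfying ($\mathcal L$) and (H$_2$). Suppose that $\bar x$ is a $W^{1,1}$-weak local minimum for (P), or that it is a $W^{1,\infty}$-weak local minimum and (H$_\infty$) holds. If (2.1) is $M$-controllable on $[0,1]$, then the minimum value of (AP) is zero.*

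**Remark 3.1.** This contains [12, Theorem 3.1], where it is also assumed that $L(t,x,\cdot)$ is convex and that $M$ has full rank. The rank condition follows from controllability in any case.

The proof rests on two propositions. The first expands the action in terms of the continuous quadratic form on $X$ given by

$$Q(\zeta):=\tfrac12\langle\Gamma e\xi,e\xi\rangle+\int_0^1\{\langle\pi,\dot\xi\rangle-\tfrac12\langle\nabla^2\bar H\,\zeta,\zeta\rangle\}\,dt,\qquad\zeta=(\xi,\pi).$$

Since $\langle\nabla^2\bar H\zeta,\zeta\rangle=\langle P\xi,\xi\rangle+2\langle\pi,A\xi\rangle+\langle R\pi,\pi\rangle$, substituting $\dot\xi=A\xi+R\pi$ shows that

$$Q=J_2\quad\text{on }\ker D. \tag{3.2}$$

**Proposition 3.1.** *Let $\bar z$ be a normal extremal satisfying (H$_2$). If $\zeta=(\xi,\pi)\in X$, $\|\zeta\|_\infty$ is small and $\bar x+\xi$ is admissible, then*

$$K(\bar z+\zeta)-K(\bar z)=Q(\zeta)+o(|e\xi|^2)-\int_0^1\rho\,dt, \tag{3.3}$$

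*where*

$$\rho(t):=\int_0^1(1-s)\big\langle[\nabla^2H(t,\bar z+s\zeta)-\nabla^2\bar H]\zeta,\zeta\big\rangle\,ds .$$

*In particular, $K(\bar z+\zeta)-K(\bar z)=Q(\zeta)+o(\|\zeta\|^2)$ for such $\zeta$.*

*Proof.* Taylor's formula and (3.1) give

$$H(t,\bar z+\zeta)-\bar H=-\langle\dot{\bar p},\xi\rangle+\langle\dot{\bar x},\pi\rangle+\tfrac12\langle\nabla^2\bar H\zeta,\zeta\rangle+\rho.$$

By Fubini's theorem, $\|\rho\|_1\le\omega(\|\zeta\|_\infty)\|\zeta\|_\infty^2$. The integrand of $K(\bar z+\zeta)-K(\bar z)$ is therefore integrable and equals

$$\tfrac{d}{dt}\langle\bar p,\xi\rangle+\langle\pi,\dot\xi\rangle-\tfrac12\langle\nabla^2\bar H\zeta,\zeta\rangle-\rho .$$

By (3.1), the first term integrates to $-\langle\nabla\Lambda(e\bar x),e\xi\rangle$. As $\ell=\Lambda$ at the endpoints of admissible arcs, the boundary terms add up to

$$\Lambda(e\bar x+e\xi)-\Lambda(e\bar x)-\langle\nabla\Lambda(e\bar x),e\xi\rangle=\tfrac12\langle\Gamma e\xi,e\xi\rangle+o(|e\xi|^2).\qquad∎$$

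The second proposition supplies the variations.

**Proposition 3.2.** *Let $\bar z$ be a normal extremal satisfying (H$_2$), let (2.1) be $M$-controllable on $[0,1]$, and let $w\in\ker D$. Then for small $\alpha>0$ there are $w_\alpha\in X$, with $w_\alpha\to w$ as $\alpha\downarrow0$, such that $z_\alpha=(x_\alpha,p_\alpha):=\bar z+\alpha w_\alpha$ satisfies*

$$\dot x_\alpha=H_p(t,z_\alpha)\quad\text{a.e.},\qquad\phi(ex_\alpha)=0. \tag{3.4}$$

*Proof.* For $\zeta=(\xi,\pi)$ near $0$ in $X$, define $N$ by

$$\big(\dot{\bar x}+\dot\xi-H_p(\cdot,\bar z+\zeta),\ \phi(e\bar x+e\xi)\big)=D\zeta+N(\zeta).$$

Then $N(0)=0$. The first component of $N(\zeta)-N(\zeta')$ is

$$-\int_0^1\big[\nabla H_p(\cdot,\bar z+\zeta'+s(\zeta-\zeta'))-\nabla\bar H_p\big](\zeta-\zeta')\,ds .$$

Its $L^1$ norm is at most $\omega(\delta)\|\zeta-\zeta'\|$ when $\|\zeta\|,\|\zeta'\|\le\delta$. Since $\phi$ is $C^1$, the second component obeys a similar bound. Thus $N$ maps the $\delta$-ball of $X$ into $Y$ with a Lipschitz constant $\kappa(\delta)$ that tends to $0$ with $\delta$.

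Take $S$ from Lemma 2.2, and put $c:=\|w\|+1$ and $\theta_\alpha:=\|S\|\kappa(c\alpha)$. On the closed unit ball about $w$, the map

$$T_\alpha(y):=w-\alpha^{-1}SN(\alpha y)$$

has Lipschitz constant at most $\theta_\alpha$ and satisfies $\|T_\alpha(y)-w\|\le c\theta_\alpha$. Once $c\theta_\alpha<1$, it is a contraction of that ball into itself. Its fixed point $w_\alpha$ satisfies $\|w_\alpha-w\|\le c\theta_\alpha\to0$. Applying $D$ to $w_\alpha=T_\alpha(w_\alpha)$ gives $D(\alpha w_\alpha)+N(\alpha w_\alpha)=0$, which is (3.4). ∎

*Proof of Theorem 3.1.* Let $w\in\ker D$, and take $z_\alpha$ from Proposition 3.2. By Proposition 3.1 and (3.2),

$$\frac{K(z_\alpha)-K(\bar z)}{\alpha^2}=Q(w_\alpha)+o(1)\longrightarrow J_2(w). \tag{3.5}$$

Both $z_\alpha$ and $\bar z$ satisfy $\dot x=H_p(t,x,p)$. Lemma 2.1 therefore gives $L(t,x,\dot x)=\langle p,\dot x\rangle-H(t,x,p)$ a.e. along each of them, so $J(x_\alpha)=K(z_\alpha)$ and $J(\bar x)=K(\bar z)$.

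The arcs $x_\alpha$ are admissible, and $\|x_\alpha-\bar x\|_{1,1}\to0$. Under (H$_\infty$) we also have $\|x_\alpha-\bar x\|_{1,\infty}\to0$, because $\dot x_\alpha-\dot{\bar x}=H_p(\cdot,z_\alpha)-\bar H_p$. In either case of the theorem, then, $J(x_\alpha)\ge J(\bar x)$ for small $\alpha$, and (3.5) yields $J_2(w)\ge0$. Since $J_2(0)=0$, the minimum value is zero. ∎

For separated endpoints, [12, Theorem 3.3 and Corollary 3.2] are deduced from Theorem 3.1 by a result of [11]. For completeness we include the classical broken-extremal argument, stating the normality assumptions of [12] in their equivalent controllability form. Let

$$\mathcal R[W]:=\dot W+A^TW+WA+WRW+P.$$

**Corollary 3.1.** *Let $\bar z$ be a normal extremal satisfying ($\mathcal L$), (H$_2$) and either minimality assumption of Theorem 3.1. Suppose that $\Gamma=\operatorname{diag}(\Gamma_0,\Gamma_1)$ and $M=\operatorname{diag}(M_0,M_1)$. Suppose also that, for each $c\in(0,1)$, system (2.1) is $\operatorname{diag}(M_0,I)$-controllable on $[0,c]$ and $\operatorname{diag}(I,M_1)$-controllable on $[c,1]$. Let $\Pi$ be the orthogonal projection onto $\ker M_1$, and let*

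$$\dot U=AU+RV,\quad-\dot V=PU+A^TV,\quad U(1)=\Pi,\quad V(1)=-\Gamma_1\Pi-(I-\Pi).$$

*Then*

(i) *$U^TV=V^TU$ on $[0,1]$;*

(ii) *$U(t)$ is invertible for $t\in(0,1)$;*

(iii) *$\langle\Gamma_0U(0)a-V(0)a,U(0)a\rangle\ge0$ whenever $M_0U(0)a=0$.*

*Hence $W:=VU^{-1}$ is a symmetric solution of $\mathcal R[W]=0$ on $(0,1)$, and $WU$ has the limits $V(0)$ and $V(1)$ at the endpoints.*

*Proof.* Joining solutions that vanish at $c$ shows that (2.1) is $M$-controllable on $[0,1]$, so $J_2\ge0$ on $\ker D$. The matrix $U^TV-V^TU$ has zero derivative and vanishes at $1$, which gives (i).

For $(\eta,v)\in\ker D$ and $c\in[0,1)$, integrating $\frac d{dt}\langle Va,\eta\rangle$ gives

$$\langle\Gamma_1U(1)a,\eta(1)\rangle+\int_c^1\{\langle RVa,v\rangle-\langle PUa,\eta\rangle\}\,dt=-\langle V(c)a,\eta(c)\rangle. \tag{3.6}$$

Taking $c=0$ and $(\eta,v)=(Ua,Va)$ proves (iii).

Now suppose $U(c)a=0$ with $c\in(0,1)$. Let $w\in\ker D$ equal $0$ on $[0,c)$ and $(Ua,Va)$ on $[c,1]$. The left side of (3.6) is the bilinear form of $2J_2$ evaluated at $w$ and $(\eta,v)$. Hence $J_2(w)=0$, and the Cauchy–Schwarz inequality shows that (3.6) vanishes for all $(\eta,v)\in\ker D$. By controllability $\eta(c)$ is arbitrary, so $V(c)a=0$. Then $(Ua,Va)\equiv0$, and the values at $1$ force $a=0$. This proves (ii). The assertions about $W$ follow from (i) and by differentiation. ∎

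## 4 Sufficient Conditions for (P)

By (1.2), $J(x)\ge K(x,p)$ for every $p$ near $\bar p$. Inserting a linear feedback for $p$ into (3.3) gives [12, Theorem 4.1]. The use of a Riccati solution for this purpose is classical; see [10] for the present setting.

**Theorem 4.1.** *Let $\bar z$ be a normal extremal satisfying (H$_2$). Suppose that*

(i) *$L(t,\bar x,\dot{\bar x})=\langle\bar p,\dot{\bar x}\rangle-\bar H$ a.e.;*

(ii) *$\mathcal R[W]=0$ has a symmetric absolutely continuous solution on $[0,1]$ for which $\Gamma+\operatorname{diag}(-W(0),W(1))$ is positive definite on $\ker M$.*

*Then there is $\delta>0$ such that, for all admissible $x$ with $\|x-\bar x\|_\infty$ sufficiently small, $J(x)$ is well defined in $\mathbb R\cup\{+\infty\}$ and*

$$J(x)-J(\bar x)\ge\tfrac\delta2\|x-\bar x\|_2^2.$$

*Proof.* Let $\mu_\delta(t):=\sup_{|y|\le\delta}|\nabla^2H(t,\bar z(t)+y)-\nabla^2\bar H(t)|$. This supremum may be taken over a dense sequence, and the maximum over finitely many terms is attained by a simple function of $t$. Monotone convergence therefore gives $\|\mu_\delta\|_1\le\omega(\delta)$.

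Put $b:=2+\|W\|_\infty$ and $k:=2|A|+(2|W|+1)|R|\in L^1$, and solve

$$\dot m=km+b^2\mu_\delta+\delta,\qquad m(0)=0.$$

Then $m\ge0$, and $\|m\|_\infty\to0$ as $\delta\downarrow0$. Set $\widetilde W:=W-mI$. Fix $\delta$ so small that $m\le1$ and $\widetilde\Gamma:=\Gamma+\operatorname{diag}(-\widetilde W(0),\widetilde W(1))$ is positive definite on $\ker M$. We have

$$\mathcal R[\widetilde W]\le(km-\dot m)I=-(b^2\mu_\delta+\delta)I.$$

Let $x=\bar x+\xi$ be admissible with $b\|\xi\|_\infty\le\delta$, and put $\zeta:=(\xi,\widetilde W\xi)$. Then $|\zeta|\le b|\xi|$, so $|\rho|\le\frac12b^2\mu_\delta|\xi|^2$ in (3.3). Integration by parts gives

$$2Q(\zeta)=\langle\widetilde\Gamma e\xi,e\xi\rangle-\int_0^1\langle\mathcal R[\widetilde W]\xi,\xi\rangle\,dt.$$

The integrand of $K(\bar z+\zeta)$ is an integrable minorant of $L(t,x,\dot x)$, so $J(x)$ is well defined. By (i) and (3.3),

$$J(x)-J(\bar x)\ge K(\bar z+\zeta)-K(\bar z)\ge\tfrac12\langle\widetilde\Gamma e\xi,e\xi\rangle+o(|e\xi|^2)+\tfrac\delta2\|\xi\|_2^2.$$

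Admissibility gives $Me\xi=o(|e\xi|)$. Hence the first two terms on the right have a nonnegative sum when $|e\xi|$ is small. ∎

## 5 Application to Optimal Control Problems

We turn to the problem

$$\text{(C)}\qquad\text{minimize }J(x,u):=\ell(ex)+\int_0^1g(t,x,u)\,dt$$

over the *admissible pairs*: $x\in W^{1,1}$ and $u$ measurable, with $\dot x=f(t,x,u)$ and $u\in\mathcal U$ a.e., and $\phi(ex)=0$. The set $\mathcal U\subseteq\mathbb R^m$ is closed, and $f,g$ are Lebesgue$\times$Borel measurable and continuous in $(x,u)$. In this section

$$H(t,x,p):=\sup_{u\in\mathcal U}\{\langle p,f(t,x,u)\rangle-g(t,x,u)\}. \tag{5.1}$$

We assume throughout that $(\bar x,\bar u)$ is admissible, that $\bar z$ is a normal extremal for this $H$ satisfying (H$_2$), and that $\bar u(t)$ attains (5.1) at $\bar z(t)$ a.e. This covers the setting of [12, Theorems 5.1 and 5.2]. In particular $J(\bar x,\bar u)=K(\bar z)$.

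**Theorem 5.1.** *If condition (ii) of Theorem 4.1 holds, then there is $\delta>0$ such that $J(x,u)\ge J(\bar x,\bar u)+\frac\delta2\|x-\bar x\|_2^2$ for all admissible pairs with $\|x-\bar x\|_\infty$ sufficiently small.*

*Proof.* By (5.1), $J(x,u)\ge K(x,p)$ for $(x,p)$ uniformly near $\bar z$. Now use the lower bound for $K$ from the proof of Theorem 4.1. ∎

**Theorem 5.2.** *Let (2.1) be $M$-controllable on $[0,1]$, and let the supremum in (5.1) be attained whenever $|(x,p)-\bar z(t)|<\varepsilon$. Let $s\in\{1,\infty\}$, and assume one of the following.*

(1) *The pair $(\bar x,\bar u)$ is optimal among admissible pairs with $\|x-\bar x\|_{1,s}$ small, and (H$_\infty$) holds if $s=\infty$.*

(2) *The pair $(\bar x,\bar u)$ is optimal among admissible pairs with $\|x-\bar x\|_\infty+\|u-\bar u\|_s$ small. Moreover, there is a measurable maximizer $\mathbf u(t,z)$ in (5.1) such that $\|\mathbf u(\cdot,z(\cdot))-\bar u\|_s\to0$ as $\|z-\bar z\|_\infty\to0$.*

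*Then the minimum value of (AP) is zero. Under the separation and controllability assumptions of Corollary 3.1, the conclusions of that corollary hold as well.*

*Proof.* For $w\in\ker D$, take $z_\alpha$ from Proposition 3.2, and let $u_\alpha(t)$ be a measurable maximizer in (5.1) at $z_\alpha(t)$. In case (2), use $u_\alpha=\mathbf u(\cdot,z_\alpha)$. In case (1), such a function exists because a Lebesgue$\times$Borel measurable set with nonempty sections has a measurable selection [5, Theorem III.22].

The function $p\mapsto H(t,x_\alpha,p)-\langle p,f(t,x_\alpha,u_\alpha)\rangle$ is minimized at $p_\alpha(t)$. Hence $f(t,x_\alpha,u_\alpha)=H_p(t,z_\alpha)=\dot x_\alpha$ a.e. Thus $(x_\alpha,u_\alpha)$ is admissible and $J(x_\alpha,u_\alpha)=K(z_\alpha)$. These pairs approach $(\bar x,\bar u)$ in the sense required in (1) or (2), so (3.5) gives $J_2(w)\ge0$. The proof of Corollary 3.1 uses minimality only through this inequality. ∎

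**Remark 5.1.** Part (1)(i) of [12, Theorem 5.2] replaces attainment by assumptions that include the closedness of

$$\{(f(t,x,u),\,g(t,x,u)+\tau):u\in\mathcal U,\ \tau\ge0\}$$

for $x$ near $\bar x(t)$. This set is then the epigraph of a lower semicontinuous function with conjugate $H(t,x,\cdot)$, so Lemma 2.1 shows that (5.1) is attained. That case is therefore included in Theorem 5.2.
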